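# NONDIFFERENTIABILITY HAS INFINITE CODIMENSION IN THE OPTIMIZATION OF A PLANE DOMAIN WITH UNILATERAL BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the Poisson equation with load $f$ in a plane domain $\Omega(v)$. One side $\Gamma(v)$ of the domain is the graph of a Lipschitz function $v$ and carries the Signorini condition. The design $v$ is to minimize a weighted flux $I_\phi(v)$ through $\Gamma(v)$, or the supremum $J(v)$ of such fluxes. Neittaanmäki, Sokołowski and Zolésio [14] found the directional derivatives of these nonsmooth functionals and obtained a gradient of $I_\phi$ on a dense set of designs. We ask how large the remaining set can be.

We shall prove that it has infinite codimension, for **every** load with $f,\partial_1f\in L^2(\mathbb R^2)$, which is the hypothesis of [14]. More precisely, we identify the set $\Sigma$ of Lipschitz designs at which the state has no Gâteaux derivative. Outside $\Sigma$ the state, all the $I_\phi$ and $J$ are strictly Fréchet differentiable in the $W^{1,\infty}$ norm. For every $m$, the set $\Sigma$ is covered by countably many Lipschitz graphs of codimension $m$ (Theorem 3.1).

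It follows that any finite-dimensional $C^1$ family of designs, after almost every translation from a class of small smooth perturbations, misses $\Sigma$ altogether. The costs are then $C^1$ at all values of the parameters (Corollary 5.1). An example shows that $C^1$ cannot be replaced by $C^{1,\kappa}$ for any $\kappa>0$.

Directional derivatives for variational inequalities go back to Mignot [13]. For their use in shape optimization see [16], and [4, 11] for elastic contact. The Rademacher theorems of [3, 13] make the exceptional set null on separable spaces of designs, but they allow it to be a hypersurface, which a curve of designs cannot avoid. For the obstacle problem as a function of the load, Gâteaux differentiability is equivalent to strict complementarity in the sense of capacity [15]. The compactness and energy arguments of Sections 4.1 and 4.2 have counterparts for that problem in the work of Christof and Wachsmuth [5, 6].

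The covering argument of Lemma 4.7 is due to Zajíček [18] (see also [19]), and our notion of "almost every" is that of [10]. The main new point is Lemma 4.6: at every design in $\Sigma$, the mean value of the state has infinitely many linearly independent subgradients.

The contact set itself has been studied under stronger hypotheses. For the Laplace equation in a polygon it has finitely many components [2]. For flat boundaries and regular obstacles, Fernández-Real, Ros-Oton and Torres-Latorre [7, 8] prove generic regularity of the free boundary, for almost every member of a monotone one-parameter family of solutions. We know of no earlier bound of codimension greater than one for the exceptional shapes under an arbitrary fixed load.

## 2. Notation

Put $D=(0,2)\times(0,1)$ and $X=W^{1,\infty}(0,1)$, with norm $\|k\|=\|k\|_\infty+\|k'\|_\infty$. We work in the open set
$$\mathcal O=\{v\in X:\ 0<\min v,\ \max v<2\}.$$
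For constants $0<\alpha<C_2<\beta<2$ and $C_1>0$, it contains the admissible set
$$U_{ad}=\Big\{v\in X:\ \alpha\le v\le\beta,\ |v'|\le C_1,\ \int_0^1v=C_2\Big\}.$$
For $v\in\mathcal O$ let
$$\Omega(v)=\{x\in D:x_1<v(x_2)\},\qquad \Gamma(v)=\{x\in D:x_1=v(x_2)\}.$$
Throughout,
$$f\in L^2(\mathbb R^2),\qquad \partial_1f\in L^2(\mathbb R^2).\tag{2.1}$$
Then $f(v(t)-\varepsilon,t)$ converges in $L^2(0,1)$ as $\varepsilon\to0$, which defines $f$ on $\Gamma(v)$.

A locally Lipschitz map $F$ is *B-differentiable* at $v$ if it has directional derivatives there and $F(v+k)=F(v)+dF(v;k)+o(\|k\|)$. It is *strictly differentiable* at $v$ if, for a bounded linear map $L$,
$$F(v_1)-F(v_2)=L(v_1-v_2)+o(\|v_1-v_2\|)\qquad\text{as }v_1,v_2\to v.$$
Both properties pass to compositions. A map that is strictly differentiable at all points of an open set is $C^1$ there.

### 2.1. Variational inequality

Let $Q=(0,1)^2$ and $\Gamma=\{1\}\times(0,1)$. We identify $\Gamma$ with $(0,1)$. The map $T_v(s,t)=(sv(t),t)$ sends $Q$ onto $\Omega(v)$, and we use it to pass between functions on these two domains. Set
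$$V=\{u\in H^1(Q):u=0\text{ on }\partial Q\setminus\Gamma\},\qquad K=\{u\in V:u\ge0\text{ on }\Gamma\}.$$
The Dirichlet integral over $\Omega(v)$ and the load become
$$a_v(u,w)=\int_Q\begin{pmatrix}(1+s^2v'^2)/v&-sv'\\-sv'&v\end{pmatrix}\nabla u\cdot\nabla w,\qquad \ell_v(w)=\int_Qv\,(f\circ T_v)\,w.$$
The state $y^v\in K$ is the solution of
$$a_v(y^v,u-y^v)\ge\ell_v(u-y^v)\qquad\text{for all }u\in K.\tag{2.2}$$
The flux $\lambda_v=a_v(y^v,\cdot)-\ell_v\in V^*$ is nonnegative on $K$. It vanishes on $H^1_0(Q)$ and at $y^v$.

**Lemma 2.1.** *The maps $v\mapsto a_v$ and $v\mapsto\ell_v$ are $C^1$ on $\mathcal O$. The maps $v\mapsto y^v\in V$ and $v\mapsto\lambda_v\in V^*$ are locally Lipschitz. Each $y^v$ is continuous on $Q\cup\Gamma$.*

*Proof.* The coefficient matrix depends smoothly on $v$ in $L^\infty$. We have
$$f\circ T_{v+k}-f\circ T_v=sk\int_0^1(\partial_1f)\circ T_{v+\theta k}\,d\theta,\tag{2.3}$$
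and $v\mapsto(\partial_1f)\circ T_v$ is continuous in $L^2(Q)$, by approximation of $\partial_1f$ with continuous functions. This gives the first assertion. The second follows by testing the inequalities for two designs with each other's solutions.

For the third, take small half-discs $B_r$ centred on $\Gamma$ and put $e(r)=\int_{B_r}|\nabla y^v|^2$. Let $c\ge0$ be the mean of $y^v$ on $\Gamma\cap(B_{2r}\setminus B_r)$, and let $\eta$ be a cutoff between $B_r$ and $B_{2r}$. Testing (2.2) with $y^v-\eta^2(y^v-c)\in K$ and using Poincaré's inequality gives
$$e(r)\le C\big(e(2r)-e(r)\big)+Cr.$$
Hence $e(r)\le Cr^\kappa$ for some $\kappa>0$. Interior discs are treated alike, and Morrey's lemma applies. □

Thus the contact set $Z(v)=\{t\in\Gamma:y^v=0\}$ is closed in $\Gamma$. We use quasi-continuous representatives and the $H^1$ capacity in the plane, after even reflection across $\Gamma$. Sets of capacity zero are called polar, points are polar, and "q.e." means outside a polar set. The flux $\lambda_v$ is integration against a nonnegative Radon measure on $\Gamma$, which is carried by $Z(v)$ and charges no polar set [1, 13]. Define
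$$W_v^0=\{w\in V:w=0\text{ q.e. on }Z(v)\},\qquad W_v=\{w\in V:\lambda_v(|w|)=0\},$$
$$S_v=\{w\in W_v:w\ge0\text{ q.e. on }Z(v)\}.$$
Then $H^1_0(Q)\subset W^0_v\subset S_v\subset W_v$. Smooth functions with compact support in $Q\cup(\Gamma\setminus Z(v))$ are dense in $W_v^0$ [1, Theorem 9.1.3]. The equality $W^0_v=W_v$ is *strict complementarity*.

### 2.2. Cost functionals

Let $E=H^2(D)\cap H^1_0(D)$, with the Hilbert norm of $H^2(D)$, and let $M=\{\phi\in E:\phi\ge0,\ \|\phi\|_E\le1\}$. Write $\phi^v=\phi\circ T_v$ and
$$I_\phi(v)=\lambda_v(\phi^v)=\int_{\Gamma(v)}\phi\,\partial_ny,\qquad J(v)=\sup_{\phi\in M}I_\phi(v).$$

**Lemma 2.2.** *The map that sends $(v,\lambda)$ to the functional $\phi\mapsto\lambda(\phi^v)$ is $C^1$ from $\mathcal O\times V^*$ to $E^*$.*

*Proof.* Formula (2.3) holds for $\phi$, in $V$, with derivative $G_v(k,\phi)=sk\,(\partial_1\phi)\circ T_v$. Locally in $v$,
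$$\|G_v(k,\phi)\|_V\le C\|k\|\,\|\phi\|_E,\qquad \|(G_v-G_{\tilde v})(k,\phi)\|_{L^2}\le C\|v-\tilde v\|\,\|k\|\,\|\phi\|_E.$$
Since $L^2(Q)$ is dense in $V^*$, the bilinear form $\lambda\circ G_v$ depends continuously in norm on $(v,\lambda)$. This is the partial derivative in $v$. The partial derivative in $\lambda$ is norm continuous by the first estimate. □

## 3. Shape optimization problems

The problems of [14] are

$(P_\phi)$ minimize $I_\phi$ over $U_{ad}$;

$(P)$ minimize $J$ over $U_{ad}$.

Existence of solutions is treated there. Our subject is the differentiability of the costs.

### 3.1. The exceptional designs

Call $v$ *inert* if $Z(v)=\Gamma$, $\lambda_v=0$ and $f=0$ a.e. on $\Gamma(v)$. Put
$$\Sigma=\{v\in\mathcal O:\ W^0_v\ne W_v\text{ and }v\text{ is not inert}\}.\tag{3.1}$$
Let $e_j(t)=\cos j\pi t$ for $j\ge1$. These functions have mean zero, so adding them to a design preserves the area. If $Y$ is the span of $m$ of them, then $X=X_Y\oplus Y$, where $X_Y$ consists of the functions orthogonal to $Y$ in $L^2(0,1)$. By a *Lipschitz graph of codimension $m$* we mean a set $\{x+\psi(x):x\in X_Y\}$, with such a $Y$ and a Lipschitz map $\psi:X_Y\to Y$.

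**Theorem 3.1.** *Assume (2.1).*

(i) *The state $v\mapsto y^v\in V$, all the $I_\phi$ with $\phi\in M$, and $J$ are B-differentiable at every $v\in\mathcal O$.*

(ii) *They are strictly differentiable at every $v\in\mathcal O\setminus\Sigma$. At each $v\in\Sigma$, the state and at least one $I_\phi$ are not Gâteaux differentiable.*

(iii) *For every $m\ge1$, the set $\Sigma$ is contained in a countable union of Lipschitz graphs of codimension $m$.*

The proof occupies Section 4.

## 4. Differentiability and the optimality condition

We fix $v\in\mathcal O$ and omit it from the notation. Orthogonality and the projections $P_A$ onto closed convex sets $A\subset V$ refer to the scalar product $a=a_v$. Let $R:V^*\to V$ be the Riesz map. Let $N$ be the orthogonal complement of $H^1_0(Q)$ in $V$, and $B$ that of $W^0$ in $W$.

Viewed on $\Omega=\Omega(v)$, the elements of $N$ are harmonic. The elements of $B\subset N$ also satisfy $\partial_nw=0$ weakly on $\Gamma\setminus Z$, and they are determined by their values on $Z$.

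### 4.1. Directional differentiability

For $k\in X$ define $g(k)=\ell_v'[k]-a_v'[k](y,\cdot)\in V^*$. We have $T_{v+k}\circ T_v^{-1}=\mathrm{id}+(\xi,0)$ with $\xi=x_1k(x_2)/v(x_2)$. A change of variables therefore gives
$$g(k)(w)=\int_\Omega\big(\nabla\xi\cdot\Theta+\xi\,w\,\partial_1f\big)\,dx,\tag{4.1}$$
where
$$\Theta=\big(\partial_1y\,\partial_1w-\partial_2y\,\partial_2w+fw,\ \ \partial_1y\,\partial_2w+\partial_2y\,\partial_1w\big).$$

**Lemma 4.1.** *The operator $k\mapsto P_NRg(k)$ is compact from $X$ to $V$.*

*Proof.* Let $w_n\rightharpoonup0$ in $N$. By (4.1),
$$\sup_{\|k\|\le1}|g(k)(w_n)|\le C\int_\Omega\Big(|\nabla y|\,|\nabla w_n|+\big(|f|+|\partial_1f|\big)|w_n|\Big).$$
The harmonic functions $w_n$ and their gradients tend to zero locally uniformly. The integral over a thin boundary layer is small uniformly in $n$, by the Cauchy–Schwarz inequality. So the right side tends to zero, and $w\mapsto g(\cdot)(w)$ is compact from $N$ to $X^*$. Schauder's theorem on adjoints gives the claim. □

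**Lemma 4.2.** *With $w(k)=P_SRg(k)$, we have $y^{v+k}=y+w(k)+o(\|k\|)$ in $V$.*

*Proof.* The state $y^{v+k}$ solves the inequality with form $a$ and load
$$\ell_{v+k}-(a_{v+k}-a)(y^{v+k},\cdot)=\ell_v+g(k)+o(\|k\|).$$
Hence $y^{v+k}=P_K(R\ell_v+Rg(k))+o(\|k\|)$. Mignot's theorem ([13]; see also [16, Chapter 4]) states that, for each $u\in V$,
$$P_K(R\ell_v+\varepsilon u)=y+\varepsilon P_Su+o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0.$$
Projections are nonexpansive, so this holds uniformly for $u$ in a compact set. Both $P_K$ and $P_S$ commute with translations by elements of $H^1_0(Q)$. Only the component $P_NRg(k)$ therefore matters, and Lemma 4.1 applies. □

### 4.2. Strict differentiability

Consider the condition
$$g(k)(w)=0\qquad\text{for all }k\in X\text{ and }w\in B.\tag{4.2}$$

**Lemma 4.3.** *If (4.2) holds, the state is strictly differentiable at $v$, with derivative $L=P_{W^0}Rg$. If (4.2) fails, then $w(-k)\ne-w(k)$ for some $k$.*

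*Proof.* Suppose that $w(-k)=-w(k)$. Then $w(k)\in S\cap(-S)=W^0$. Also $Rg(k)-w(k)$ lies in the polar cones of both $S$ and $-S$, so it is orthogonal to $S-S=W$. Thus $g(k)$ vanishes on $B$. This proves the second assertion.

Now assume (4.2). Take $v_n\ne\tilde v_n$, both tending to $v$, with states $y_n,\tilde y_n$ and fluxes $\lambda_n,\tilde\lambda_n$. With $\delta_n=\|\tilde v_n-v_n\|$, set
$$k_n=\frac{\tilde v_n-v_n}{\delta_n},\qquad d_n=\frac{\tilde y_n-y_n}{\delta_n},\qquad \mu_n=\frac{\tilde\lambda_n-\lambda_n}{\delta_n},\qquad z_n=d_n-Lk_n.$$
By Lemma 2.1 these sequences are bounded, and
$$a(d_n,\cdot)=g(k_n)+\mu_n+o(1)\quad\text{in }V^*.\tag{4.3}$$
It suffices to find a subsequence along which $z_n\to0$.

Pass to weak limits $d$, $\mu$, $z$. Since $H^1_0(Q)\subset W^0$, Lemma 4.1 lets us assume also the strong convergences
$$r_n:=Rg(k_n)-Lk_n=(I-P_{W^0})P_NRg(k_n)\to r,\qquad P_NLk_n=P_{W^0}P_NRg(k_n)\to l.$$
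Here $l\in W^0$, and $r\perp W$ by (4.2). We need three facts.

First, $\mu_n(d_n)=-\delta_n^{-2}\big(\tilde\lambda_n(y_n)+\lambda_n(\tilde y_n)\big)\le0$.

Second, $z\in W$. On $\Gamma$ we have $d_n^-\le y_n/\delta_n$ and $d_n^+\le\tilde y_n/\delta_n$. Therefore $\lambda_n(d_n^-)=\tilde\lambda_n(d_n^+)=0$. The fluxes converge strongly and $d_n^\pm\rightharpoonup d^\pm$, so $\lambda(|d|)=0$. Thus $d\in W$, and $z\in W$ because $Lk_n\in W^0$.

Third, $\mu$ vanishes on $W^0$. By density and the continuity of $y$, it is enough to consider $w\ge0$ with $w\le Cy$ on $\Gamma$. Both $\lambda_n$ and $\tilde\lambda_n$ vanish at $\min(w,Cy_n^+,C\tilde y_n^+)$. These functions converge strongly to $\min(w,Cy^+)$, which has the same trace as $w$. Hence $\mu(w)=0$.

Testing (4.3) with $z_n$ now gives
$$a(z_n,z_n)=a(r_n,z_n)+\mu_n(d_n)-\mu_n(P_NLk_n)+o(1)\le a(r,z)-\mu(l)+o(1)=o(1).\qquad\square$$

**Lemma 4.4.** *The functionals $I_\phi$ and $J$ are B-differentiable at $v$. If (4.2) holds, they are strictly differentiable at $v$. If (4.2) fails, some $I_\phi$ with $\phi\in M$ is not Gâteaux differentiable at $v$.*

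*Proof.* Let $\Phi(v)\in E^*$ be the functional $\phi\mapsto I_\phi(v)$. By Lemmas 2.1 and 2.2 it is a $C^1$ function of $(v,y^v)$. It therefore inherits the differentiability properties of the state, and
$$dI_\phi(v;k)=a(w(k),\phi^v)-g(k)(\phi^v)+\int_\Gamma k\,(\partial_1\phi)\circ T_v\,d\lambda.\tag{4.4}$$
The span of $M$ contains $C_c^\infty(D)$, so the $\phi^v$ span a dense subspace of $V$. If (4.4) is odd in $k$ for every $\phi\in M$, then $w(k)$ is odd in $k$. With Lemma 4.3 this proves the last assertion.

Identify $E^*$ with $E$, and let $\Pi$ be the projection of $E$ onto its cone of nonnegative functions. Then $J=\|\Pi\Phi\|_E$. The function $\frac12\|\Pi\,\cdot\|_E^2$ is $C^1$, with gradient $\Pi$. This settles the case $J(v)>0$.

If $J(v)=0$, then $\lambda=0$ and $\Phi(v)=0$. B-differentiability follows because $\|\Pi\,\cdot\|_E$ is Lipschitz and positively homogeneous. Suppose that (4.2) also holds. Every $I_\phi$ with $\phi\in M$ has a minimum at $v$, so its derivative there is zero. Strict differentiability of $\Phi$ then yields
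$$|J(v_1)-J(v_2)|\le\sup_{\phi\in M}|I_\phi(v_1)-I_\phi(v_2)|=o(\|v_1-v_2\|).\qquad\square$$

**Remark 4.1.** Under (4.2), introduce the adjoint state $p=P_{W^0}\phi^v$. Then
$$I_\phi'(v)k=g(k)(p-\phi^v)+\int_\Gamma k\,(\partial_1\phi)\circ T_v\,d\lambda.$$
The last term, which is absent from [14, (4.23)], vanishes if $\phi$ does not depend on $x_1$ near $\Gamma(v)$. If $J(v)>0$, then $J'(v)=I'_{\phi^*}(v)$ for the single weight $\phi^*=\Pi\Phi(v)/J(v)$. A solution $v$ of $(P)$ at which (4.2) holds satisfies $J'(v)(\tilde v-v)\ge0$ for all $\tilde v\in U_{ad}$, and likewise for $(P_\phi)$.

### 4.3. The size of the exceptional set

We use two classical theorems, valid in a bounded simply connected plane Lipschitz domain $\Omega$.

**(A)** (Jerison and Kenig [12], Verchota [17].) Let $u\in H^1(\Omega)$ be harmonic, with $\partial_nu\in L^2(\partial\Omega)$ or $u|_{\partial\Omega}\in H^1(\partial\Omega)$. Then both conditions hold, and the nontangential maximal function of $\nabla u$ belongs to $L^2(\partial\Omega)$. Moreover $\nabla u$ has nontangential limits a.e., whose normal and tangential components are $\partial_nu$ and $\partial_\tau u$.

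**(B)** (Lusin and Privalov; see [9, Chapter X].) A holomorphic function in $\Omega$ with nontangential limit zero on a set of positive length vanishes identically.

**Lemma 4.5.** *Let $w\in N$ and let $I\subset\Gamma$ be an open interval.*

(a) *If $\partial_ny=\partial_nw=0$ weakly on $I$, then for $k\in C_c^\infty(I)$*
$$g(k)(w)=\int_Ik\,(fw-\partial_\tau y\,\partial_\tau w)\,dt.$$

(b) *If $y=w=0$ on $I$, then for $k\in C_c^\infty(I)$*
$$g(k)(w)=\int_Ik\,\partial_ny\,\partial_nw\,dt.$$

(c) *If $Z=\Gamma$ and $\lambda=0$, then $g(k)(w)=\int_0^1kfw\,dt$ for all $k\in X$.*

*In cases (a) and (b), the conclusions of (A) hold for $w$ locally on the arc $T_v(I)$. The trace of $y$ is locally $H^1$ there, and its normal derivative is locally $L^2$.*

*Proof.* In cases (a) and (b), let $u$ be $y$ or $w$. Take a smooth cutoff $\chi$ that equals one near a compact subarc and whose support meets $\partial\Omega$ only in $T_v(I)$. Then $\Delta(\chi u)\in L^2(\Omega)$. Let $u_0\in H^2_{loc}(\mathbb R^2)$ be a solution of $\Delta u_0=1_\Omega\,\Delta(\chi u)$. Theorem (A) applies to $\chi u-u_0$. If $u=w$, then $u_0$ is smooth near the subarc.

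This gives the final assertions. It also shows that $\nabla u(v(t)-\varepsilon,t)$ converges in $L^2_{loc}(I)$ to the boundary gradient as $\varepsilon\downarrow0$.

Since $-\Delta y=f$, differentiation shows that, for smooth $w$,
$$\operatorname{div}\Theta=\partial_1y\,\Delta w+w\,\partial_1f.\tag{4.5}$$
For harmonic $w$ the integrand in (4.1) is thus $\operatorname{div}(\xi\Theta)$. Integrate over $\{0<x_1<v(x_2)-\varepsilon\}$ and let $\varepsilon\to0$. As $\xi=0$ on $x_1=0$, we obtain $g(k)(w)=\int_{\Gamma(v)}k\,\Theta\cdot n\,d\Gamma$. Now
$$\Theta\cdot n=\partial_1y\,\partial_nw+\partial_1w\,\partial_ny+n_1(fw-\nabla y\cdot\nabla w),\qquad n_1\,d\Gamma=dt.$$
This gives (a) and (b).

In case (c), the extension of $y$ by zero belongs to $H^1_0(D)$ and solves $-\Delta y=f1_\Omega$ in the rectangle $D$. It is therefore in $H^2(D)$. Hence $\nabla y=0$ on $\Gamma(v)$ and $\xi\,\partial_1y\in H^1_0(\Omega)$. For test functions $w\in C_c^\infty(D)$, formulas (4.1) and (4.5) give
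$$g(k)(w)=\int_0^1kfw\,dt+\int_\Omega\nabla(\xi\,\partial_1y)\cdot\nabla w\,dx.$$
By density this holds for all $w\in V$. The last integral vanishes when $w\in N$. □

Define $F(\tilde v)=\int_Qy^{\tilde v}$ for $\tilde v\in\mathcal O$. A *subgradient* of $F$ at $v$ is a functional $\zeta\in X^*$ such that $F(v+k)\ge F(v)+\zeta(k)-o(\|k\|)$.

**Lemma 4.6.** *Let $v\in\Sigma$. Then (4.2) fails, and $F$ has infinitely many linearly independent subgradients at $v$ of the form $g(\cdot)(p)$ with $p\in V$.*

*Proof.* **Step 1: subgradients.** For an open interval $I\subset\Gamma$, possibly empty, let
$$U_I=\{w\in W:w=0\text{ q.e. on }Z\setminus I\}.$$
Thus $U_\emptyset=W^0\subset U_I$. For $\tilde v\in\mathcal O$, let $u_{\tilde v}\in U_I$ solve the linear problem
$$a_{\tilde v}(u_{\tilde v},w)=\ell_{\tilde v}(w)\qquad\text{for all }w\in U_I.$$
Since $y\in U_I$ and $\lambda$ vanishes on $U_I$, we have $u_v=y$.

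The function $z=(u_{\tilde v}-y^{\tilde v})^+$ satisfies $0\le z\le|u_{\tilde v}|$ on $\Gamma$, so it belongs to $U_I$. Hence $a_{\tilde v}(z,z)=-\lambda_{\tilde v}(z)\le0$, which means that $u_{\tilde v}\le y^{\tilde v}$.

The $C^1$ function $\tilde v\mapsto\int_Qu_{\tilde v}$ therefore touches $F$ from below at $v$, and its derivative is a subgradient. This derivative is $g(\cdot)(p_I)$, where
$$p_I\in U_I,\qquad a(p_I,w)=\int_Qw\quad\text{for all }w\in U_I.$$
Put $q_I=p_I-p_\emptyset\in U_I\cap B$. Both claims of the lemma will follow once we show that the functionals $g(\cdot)(q_I)$ span an infinite-dimensional space.

**Step 2: independent functions $q_I$.** Choose $w_0\in W\setminus W^0$ with $w_0\ge0$. The set $A=Z\cap\{w_0>0\}$ is not polar. Let $A^*$ be the set of points of $\Gamma$ all of whose neighbourhoods meet $A$ in a nonpolar set. Then $A\setminus A^*$ is a countable union of polar sets. So $A^*$ is not polar, and in particular it is infinite.

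We claim that $q_I\ne0$ whenever $I$ meets $A^*$. Take $\chi\in C_c^\infty(I)$, nonnegative and equal to one near a point of $A^*$. Put
$$u=(\mathrm{Id}-P_{W^0})(\chi w_0)\in U_I\cap B.$$
Then $u\neq0$, and $u\ge0$ q.e. on $Z$. So $u^-\in W^0$, and $a(u,u^-)=0$ forces $u\ge0$ in $Q$. Hence $a(q_I,u)=\int_Qu>0$, which proves the claim.

A nonzero $q_I$ does not vanish q.e. on $Z\cap I$, while it does vanish q.e. on $Z\setminus I$. Therefore, if $I_1,I_2,\dots$ are disjoint intervals meeting $A^*$, the functions $q_{I_j}$ are linearly independent. Such intervals exist inside any open set that contains infinitely many points of $A^*$.

**Step 3: the case $Z\ne\Gamma$.** It suffices to show that the kernel of $w\mapsto g(\cdot)(w)$ on $B$ has dimension at most one.

Let $I_0$ be a component of $\Gamma\setminus Z$. Since $Z$ is not empty, $I_0$ has an endpoint in $Z$, so $y$ is not constant on $I_0$. Thus $\partial_\tau y\ne0$ on a set $A_0\subset I_0$ of positive length. If $w_1,w_2$ belong to the kernel, Lemma 4.5(a) gives
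$$\partial_\tau y\,\partial_\tau w_i=fw_i\qquad\text{a.e. on }I_0,\quad i=1,2.$$
Consequently $w_1\partial_\tau w_2-w_2\partial_\tau w_1=0$ a.e. on $A_0$.

Let $H_i$ be holomorphic in $\Omega$ with real part $w_i$. By Lemma 4.5, the nontangential maximal function of $H_i'$ is locally square integrable on the arc. So the boundary values of $H_i$ are locally absolutely continuous there. Their imaginary part is constant because $\partial_nw_i=0$, and we normalize it to be zero.

The nontangential limits of $H_i$ and $H_i'$ on the arc are then $w_i$ and $\bar\tau\,\partial_\tau w_i$, where $\tau$ is the unit tangent regarded as a complex number. So $H_1H_2'-H_2H_1'$ has limit zero a.e. on $A_0$, and by (B) it vanishes identically. Unless $H_1=0$, it follows that $H_2=cH_1$ for a constant $c$. This constant is real, since both functions are real on the arc and $H_1\neq0$ a.e. there by (B). Thus $w_1$ and $w_2$ are linearly dependent.

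**Step 4: the case $Z=\Gamma$, $\lambda\ne0$.** The measure $\lambda$ has no atoms, so there are two open intervals of positive mass with disjoint closures. For at least one of them, say $I_0$, infinitely many points of $A^*$ lie outside its closure. Choose the intervals $I_j$ of Step 2 disjoint from $I_0$.

Let $w$ be a finite linear combination of the $q_{I_j}$ with $g(\cdot)(w)=0$. Then $w=0$ on $I_0$, and Lemma 4.5(b) gives $\partial_ny\,\partial_nw=0$ a.e. on $I_0$. Since $\lambda(I_0)>0$, we have $\partial_ny>0$ on a subset of $I_0$ of positive length. There $\partial_nw=\partial_\tau w=0$. Applying (B) to $\partial_1w-i\partial_2w$ gives $w=0$. Hence the functionals $g(\cdot)(q_{I_j})$ are linearly independent.

**Step 5: the case $Z=\Gamma$, $\lambda=0$.** As $v$ is not inert, there are disjoint intervals $I_1,I_2,\dots$ on none of which $f$ vanishes a.e. Here $W=V$ and $p_\emptyset\in H^1_0(Q)$, so $q_I=p_I$ on $\Gamma$.

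Testing with $p_I^-$ shows that $p_I\ge0$. After even reflection across $I$, the function $p_I$ solves a uniformly elliptic equation in divergence form with right side one. The strong maximum principle gives $p_I>0$ on $I$. By Lemma 4.5(c), the functionals $g(\cdot)(q_{I_j})$ have the densities $fq_{I_j}$. These are nonzero and are carried by disjoint intervals, so they are linearly independent. □

**Lemma 4.7.** *For every $m$, the set $\Sigma$ is covered by countably many Lipschitz graphs of codimension $m$.*

*Proof.* By (4.1), the subgradients of Lemma 4.6 have the form
$$k\mapsto\int_0^1(G_0k+G_1k')\,dt,\qquad G_0,G_1\in L^1(0,1).$$
The Fejér means of the cosine series of $k\in X$ converge uniformly to $k$, and their derivatives converge boundedly a.e. to $k'$. So a functional of this form is determined by its values at $1,e_1,e_2,\dots$ Leaving out the constant function loses at most one dimension.

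Hence each $v\in\Sigma$ admits a space $Y$ spanned by $m$ of the $e_j$, and subgradients $\zeta_0,\dots,\zeta_m$ whose restrictions to $Y$ are affinely independent. Choose $\eta\in Y^*$, with rational coordinates, in the interior of the simplex that they span. There are positive rationals $r,\Lambda,\delta$ such that $\|\zeta_i\|\le\Lambda$ for all $i$, and
$$\max_i\zeta_i(z)\ge\eta(z)+2r\|z\|\qquad(z\in Y),\tag{4.6}$$
$$F(\tilde v)\ge F(v)+\zeta_i(\tilde v-v)-r\|\tilde v-v\|\qquad(\tilde v\in\mathcal O,\ \|\tilde v-v\|<\delta).\tag{4.7}$$
Divide $\Sigma$ into countably many classes according to $(Y,\eta,r,\Lambda,\delta)$. Subdivide each class into countably many pieces whose projections to $Y$ have diameter less than $\delta/2$.

Let $v,\tilde v$ belong to one piece, and write $\tilde v-v=x+z$ with $x\in X_Y$ and $z\in Y$. If $\|x+z\|\ge\delta$, then $\|z\|\le\|x\|$. Otherwise use (4.6) to choose a subgradient $\zeta$ at $v$ for the vector $z$, and a subgradient $\tilde\zeta$ at $\tilde v$ for the vector $-z$. Adding the two inequalities (4.7), we get
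$$0\ge(\zeta-\tilde\zeta)(x+z)-2r\|x+z\|\ge2r\|z\|-2(\Lambda+r)\|x\|.$$
In both cases $\|z\|\le(1+\Lambda/r)\|x\|$. So the piece is the graph of a Lipschitz map from a subset of $X_Y$ to $Y$. Each coordinate of this map has a Lipschitz extension to $X_Y$. □

*Proof of Theorem 3.1.* Part (i) is contained in Lemmas 4.2 and 4.4. If $v\notin\Sigma$, then either $B=\{0\}$ or $v$ is inert. In the first case (4.2) is trivial, and in the second it follows from Lemma 4.5(c). If $v\in\Sigma$, then (4.2) fails by Lemma 4.6. So (ii) follows from Lemmas 4.3 and 4.4. Part (iii) is Lemma 4.7. □

## 5. Finite families of design variables and examples

### 5.1. Generic families

Fix $\epsilon_j>0$ with $\sum j\epsilon_j<\infty$. Let $\theta_j$ be independent and uniformly distributed in $[-1,1]$, and put
$$h=\sum_{j\ge1}\epsilon_j\theta_je_j.\tag{5.1}$$
The function $h$ has mean zero. By the choice of the $\epsilon_j$ it can be made smooth, and as small as desired in any $C^n$ norm.

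**Corollary 5.1.** *Assume (2.1). Let $\mathcal C\subset X$ be a countable union of compact sets, each of finite Hausdorff dimension. Then $(\mathcal C+h)\cap\Sigma=\emptyset$ almost surely. The same is true for all $h$ in a residual subset of the mean-zero functions in $X$.*

*In particular, let $\gamma$ be a $C^1$ map from an open subset of $\mathbb R^d$ to $X$. Almost surely, the state, all the $I_\phi$ and $J$ are $C^1$ functions of $\rho$ along $\gamma(\rho)+h$, on the whole set where $\gamma(\rho)+h\in\mathcal O$.*

*Proof.* We may suppose that $\mathcal C$ is compact. Take $m>\dim\mathcal C$, and let $G=\{x+\psi(x):x\in X_Y\}$ be one of the graphs in Theorem 3.1(iii). The set $G-\mathcal C$ is closed.

Write $h=h_0+h_Y$ and $c=c_0+c_Y$ according to $X=X_Y\oplus Y$. Then $c+h\in G$ means that
$$h_Y=\psi(c_0+h_0)-c_Y.$$
For fixed $h_0$, this confines $h_Y$ to a Lipschitz image of $\mathcal C$, which is Lebesgue null in $Y$. In (5.1), $h_Y$ has a density and is independent of $h_0$. So $h\notin G-\mathcal C$ almost surely, by Fubini's theorem. The null sections also show that $G-\mathcal C$ is nowhere dense among the mean-zero functions. There are only countably many graphs, so the first two assertions follow.

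For the last assertion, let $\mathcal C$ be the range of $\gamma$ and apply Theorem 3.1(ii). □

The set $U_{ad}$ is convex and has interior points in the hyperplane $\int v=C_2$. Taking $\mathcal C=\{C_2\}$, we see that $U_{ad}\setminus\Sigma$ is residual in $U_{ad}$. This recovers the density statement of [14, Lemma 4.3].

### 5.2. Discretization

Let $U^n$ be the set of designs in $U_{ad}$ that are linear on each of $n$ equal subintervals, as in [14]. Fix $0<\eta<1$, and choose the $\epsilon_j$ so that $\|h\|\le\eta\min(C_1,\,C_2-\alpha,\,\beta-C_2)$. Then
$$(1-\eta)U^n+\eta C_2+h\subset U_{ad}.$$
By Corollary 5.1, almost every $h$ has the following property simultaneously for all $n$. On this perturbed design set, $(P_\phi)$ and $(P)$ are linearly constrained problems with a cost of class $C^1$ in the nodal values, and the gradients are those of Remark 4.1. Only the design is discretized here. The state remains the solution of (2.2).

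### 5.3. Examples

In each example we choose a smooth function $y_*$ and let $f$ be a smooth compactly supported function equal to $-\Delta y_*$ on $D$. We take $C_2=1$.

**Example 5.1** ($\Sigma$ can be infinite-dimensional and contain optimal designs). Let $y_*=x_1(1-x_1)^2\chi(x_2)$, with $0\ne\chi\in C_c^\infty(0,\frac12)$. For every $v\in\mathcal O$ equal to $1$ on $(0,\frac12)$, the state is $y_*$. We have $Z=\Gamma$, $\lambda=0$, and $f=-2\chi$ on $\Gamma(v)$. All these designs lie in $\Sigma$ and have $J(v)=0$.

**Example 5.2** (length does not detect $\Sigma$). Let $y_*=x_1(2-x_1)\chi(x_2)$, where $\chi\ge0$ is smooth and vanishes in $[0,1]$ exactly on the middle-thirds Cantor set. For $v=1$ the state is $y_*$ and $\lambda=0$. The contact set has length zero but positive capacity, so $v\in\Sigma$.

**Example 5.3** ($C^1$ is sharp in Corollary 5.1). Let
$$y_*=\sin(\pi x_1/2)\,b_0(x_2),\qquad b_0(t)=\sin\pi t+\sin3\pi t=4\sin\pi t\cos^2\pi t,$$
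and let $\phi\in M$ satisfy $\phi(1,\frac12)>0$. Consider the designs
$$v_\rho=1-\rho\cos2\pi t+h,$$
where $h=\sum_{j\ge1}h_je_j$ and $\sum j^3|h_j|$ is small. We claim that for *every* such $h$ there is $\rho_0$ near zero such that, for small $\delta>0$,
$$J(v_{\rho_0-\delta})=0,\qquad J(v_{\rho_0+\delta})\ge I_\phi(v_{\rho_0+\delta})\ge\frac{c\,\delta}{\log(1/\delta)}.\tag{5.2}$$
So if either cost is $C^1$ in $\rho$, its derivative is not Hölder continuous, nor even Dini continuous, near $\rho_0$.

*Proof.* Let $u^v\in V$ solve $a_v(u^v,\cdot)=\ell_v$, and let $b(v,\cdot)$ be its trace on $\Gamma$. Then $b(1,\cdot)=b_0$. Odd reflection in $t$ turns this linear problem into a periodic one without corners. By Schauder theory, $v\mapsto b(v,\cdot)\in C^1[0,1]$ is of class $C^1$ near $v=1$, on the even $2$-periodic functions of class $C^3$.

The derivative at $v=1$ in the direction $k=\cos2\pi t$ is the trace of the harmonic function that vanishes on the three fixed sides and has, on $\Gamma$, the normal derivative
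$$k'b_0'+\frac{\pi^2}4kb_0=\pi^2\Big(2\sin\pi t-\frac78\sin3\pi t-\frac{23}8\sin5\pi t\Big).$$
Its value at $t=\frac12$ is
$$\pi\Big(2\tanh\pi+\frac7{24}\tanh3\pi-\frac{23}{40}\tanh5\pi\Big)>0.$$
Also $b_0>0$ on $(0,1)\setminus\{\frac12\}$, with nonzero slopes at $0$ and $1$. Hence there is a compact interval $I$ around $\frac12$ such that, for small $\rho$ and $h$, the function $b=b(v_\rho,\cdot)$ satisfies
$$b>0\ \text{ on }(0,1)\setminus I,\qquad -C\le\partial_\rho b\le-c\ \text{ and }\ \phi^{v_\rho}\ge c\ \text{ on }I.$$
If $h$ is small enough, $\min_Ib$ changes sign at a unique $\rho_0$ near zero. For $\rho\le\rho_0$ the state is $u^{v_\rho}$, and the flux is zero.

Now let $v=v_{\rho_0+\delta}$ and $z=y^v-u^v$. On $\Gamma$ we have $-b\le C\delta\,\phi^v$, so
$$a_v(z,z)=\lambda_v(z)=-\lambda_v(u^v)\le C\delta\,I_\phi(v).$$
Since $b$ is uniformly Lipschitz in $t$, we also have $z\ge-b\ge c\delta/2$ on an interval of length $c'\delta$. The Hausdorff–Young and Hölder inequalities for the sine series of the trace give $\|z\|_{L^q(\Gamma)}\le C\sqrt q\,\|z\|_{H^1(Q)}$ for $q\ge4$. Taking $q=\log(1/\delta)$, we obtain $a_v(z,z)\ge c\,\delta^2/\log(1/\delta)$. This proves (5.2). □

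To sum up, in this problem an ordinary change of the contact set does not make the cost nondifferentiable. A failure of differentiability requires a degeneracy of infinite codimension in the design. Optimal designs may still be degenerate, as Example 5.1 shows, and Theorem 3.1(i) provides the first-order expansion at such designs. The proof of Lemma 4.6 uses the dimension two in an essential way, and we make no claim in higher dimensions.

## References

[1] D.R. Adams, L.I. Hedberg: *Function Spaces and Potential Theory*, Springer, 1996.

[2] T. Apel, S. Nicaise: "Regularity of the solution of the scalar Signorini problem in polygonal domains", arXiv:1910.00228.

[3] N. Aronszajn: "Differentiability of Lipschitzian mappings between Banach spaces", Studia Math. 57 (1976), 147–190.

[4] B. Chaudet-Dumas: "Shape optimization for contact problems in linear elasticity", arXiv:2208.13413.

[5] C. Christof, G. Wachsmuth: "Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control", arXiv:2112.12018.

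[6] C. Christof, G. Wachsmuth: "Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems", arXiv:2308.15289.

[7] X. Fernández-Real, X. Ros-Oton: "Free boundary regularity for almost every solution to the Signorini problem", arXiv:1912.02438.

[8] X. Fernández-Real, C. Torres-Latorre: "Generic regularity of free boundaries for the thin obstacle problem", arXiv:2209.01063.

[9] G.M. Goluzin: *Geometric Theory of Functions of a Complex Variable*, Amer. Math. Soc., 1969.

[10] B.R. Hunt, T. Sauer, J.A. Yorke: "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces", Bull. Amer. Math. Soc. 27 (1992), 217–238.

[11] A. Jacob de Cordemoy: "Shape optimization for contact problem involving Signorini unilateral conditions", arXiv:2410.12315.

[12] D. Jerison, C. Kenig: "The Neumann problem on Lipschitz domains", Bull. Amer. Math. Soc. 4 (1981), 203–207.

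[13] F. Mignot: "Contrôle dans les inéquations variationnelles elliptiques", J. Funct. Anal. 22 (1976), 130–185.

[14] P. Neittaanmäki, J. Sokołowski, J.P. Zolésio: "Optimization of the domain in elliptic variational inequalities", Appl. Math. Optim. 18 (1988), 85–98.

[15] A.-T. Rauls, G. Wachsmuth: "Generalized derivatives for the solution operator of the obstacle problem", arXiv:1806.05052.

[16] J. Sokołowski, J.P. Zolésio: *Introduction to Shape Optimization*, Springer, 1992.

[17] G. Verchota: "Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains", J. Funct. Anal. 59 (1984), 572–611.

[18] L. Zajíček: "On the points of multiplicity of monotone operators", Comment. Math. Univ. Carolin. 19 (1978), 179–189.

[19] L. Zajíček: "Singular points of order $k$ of Clarke regular and arbitrary functions", Comment. Math. Univ. Carolin. 53 (2012), 51–63.
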